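\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,enumerate,cite}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\g}{\mathfrak g}
\newcommand{\h}{\mathfrak h}
\newcommand{\lie}{\mathfrak l}
\newcommand{\spl}{\mathfrak{sp}}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Wc}{\mathcal W}
\newcommand{\Cc}{\mathcal C}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE\bf Safety of Hamiltonian Systems under Severe Sensor Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
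An attacker who controls half of the sensors of a plant can make its state impossible to reconstruct. In a linear plant, feedback cannot reduce the resulting ambiguity. This paper shows that in a nonlinear plant it can, and determines how much sensor redundancy is then needed. We study analytic Hamiltonian control systems near a nondegenerate energy minimum with controllable linearization, under omniscient attacks on $s$ sensors and sufficiently small noise. Every such system splits into factors of three kinds. Keeping the state near the equilibrium requires that they be seen by at least $2s+1$, $\lfloor 3s/2\rfloor+1$ and $s+1$ sensors, respectively. These numbers also suffice, provided each sensor that sees a factor of the first kind determines its state. A generic system is a single factor of the third kind, so one intact nonconstant sensor among any number of attacked ones is enough. For mechanical systems of this kind that satisfy the Lie rank condition, the guarantee covers a whole energy well. For a generic oscillator with one degree of freedom and position sensors, the noise tolerated in a safe ball of small radius $\rho$ has exact order $\rho$, $\rho^2$ and $\rho^3$ at the three levels of redundancy.
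\end{abstract}

\section{Introduction}

The usual defense of a control system against sensor spoofing is redundancy. Suppose that an omniscient attacker can rewrite the readings of $s$ out of $p$ sensors. The state of a linear system can then be reconstructed if and only if the system stays observable after any $2s$ sensors are removed \cite{fawzi,shoukry,chong}. Nonlinear versions of this condition appear in \cite{flat,tan3}. All of them require $p\ge 2s+1$, so the intact sensors must be a majority.

Tan, Ong, Tabuada and Ames \cite{tan1} asked whether \emph{safety} can survive attacks that are too severe for reconstruction. For linear systems, they showed that the set of states consistent with the data is finite when observability survives the removal of only $s$ sensors. They then imposed a control barrier function condition at each of these plausible states. Their offline guarantee assumes $p>2s$ and a safe set that is insensitive to the ambiguity, while their online guarantee assumes that a quadratic program stays feasible. The computation was accelerated in \cite{tan2}. The nonlinear extension \cite{tan3} again assumes either feasibility or $2s$-sparse observability.

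This leaves a basic question open: when does a plant have an input that keeps all of its plausible states safe? In a linear plant, two states driven by the same input have a difference that obeys $\dot\xi=A\xi$. If this difference grows, or if a disturbance can make it grow, no bounded safe set can be maintained. In a nonlinear plant, the input does act on the difference. A controller may therefore try to bring the plausible states together without deciding which one is true.

Steering many copies of one system by a common input is the subject of ensemble control \cite{as}. The closest result to ours is \cite{kps}, which proves that finite ensembles are controllable for two particular families of mechanical systems with unbounded inputs. The idea that one nonquadratic Hamiltonian, together with all linear and quadratic ones, generates all polynomial Hamiltonians is familiar from quantum control \cite{lb}. A theory of sensor attacks also needs to know which plants fail to have this property, and how many plausible states they can still handle.

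We answer these questions for analytic Hamiltonian systems with a nondegenerate energy minimum and controllable linearization. This class includes frictionless mechanisms and lossless power networks. These plants do need sensors, since Liouville's theorem prevents an open-loop input from rejecting disturbances. The contributions are the following.
\begin{enumerate}
\item Near the minimum, every such system is a product of \emph{rigid}, \emph{affine} and \emph{flexible} factors (Theorem~\ref{thm:structure}).
\item Local safety under small noise requires these factors to be seen by $2s+1$, $\lfloor3s/2\rfloor+1$ and $s+1$ sensors, respectively (Theorem~\ref{thm:necessary}). The converse holds if the rigid factor is absent, or is determined by each sensor that sees it (Theorem~\ref{thm:sufficient}).
\item A generic system, even with one input, is a single flexible factor (Corollary~\ref{cor:generic}). If such a system is mechanical and satisfies the rank condition in an energy well, then one intact nonconstant sensor and arbitrarily small inputs give safety throughout the well, for small enough noise (Theorem~\ref{thm:global}).
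\item For generic oscillators with one degree of freedom and position sensors, the exact order of the tolerable noise changes at the same three thresholds (Theorem~\ref{thm:noise}).
\end{enumerate}
Linear plants are rigid. Within the Hamiltonian class, the need for an intact majority is thus the exception. Our controllers choose from a finite library of inputs, and we make no claim about the size of that library.

\textbf{Notation:} We write $[p]=\{1,\dots,p\}$. The $k$-jet of a vector field at a point is its Taylor polynomial of degree $k$. A vector field is called Hamiltonian if it preserves the symplectic form. For a symplectic vector space $W$, let $\Pc_j(W)$ be the space of Hamiltonian fields that are homogeneous of degree $j$. Thus $\Pc_0(W)=W$ and $\Pc_1(W)=\spl(W)$. Each $\Pc_j(W)$ is a symmetric power of $W$, hence a nontrivial irreducible $\spl(W)$-module. Consequently,
\begin{equation}\label{eq:P}
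[\Pc_i(W),\Pc_j(W)]=\Pc_{i+j-1}(W),\quad i+j\ge1.
\end{equation}
Fields on a symplectic subspace are extended to act trivially on its symplectic complement.

\section{Problem formulation}

Let $\Omega$ be a connected analytic manifold of dimension $2d$, with an analytic symplectic form $\omega$ and a fixed Riemannian metric. Consider the system
\begin{equation}\label{eq:system}
\begin{aligned}
\text{(dynamics)}\quad &\dot x=f(x)+\textstyle\sum_{k=1}^m u_kg_k(x)+w,\\
\text{(measurement)}\quad &y_i=c_i(x)+\nu_i+e_i,\quad i\in[p],\\
\text{(safe set)}\quad &\Cc\subseteq\Omega .
\end{aligned}
\end{equation}
The maps $c_i$ are analytic and may be scalar or vector valued. The signals $w$ and $\nu_i$ are noise, and $e_i$ is the attack. The input satisfies $|u|\le\bar u$. At each integer time, a controller chooses the input for the next unit interval as a function of the past readings. The impossibility proofs below do not depend on this choice of period.

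\begin{assumption}\label{ass:attack}
The attacker knows the plant, the state and the controller. It chooses the noise subject to $|w|,|\nu_i|\le\delta$. It also chooses a fixed set of at most $s$ sensors on which $e_i$ is arbitrary. On all other sensors, $e_i=0$.
\end{assumption}

\begin{assumption}\label{ass:plant}
The fields $f,g_1,\dots,g_m$ are analytic and Hamiltonian, and $\omega(f,\cdot)=dH$. The energy $H$ has a nondegenerate local minimum at a point $0$, with $H(0)=0$. The pair $A=Df(0)$, $B=[g_1(0)\cdots g_m(0)]$ is controllable.
\end{assumption}

Both assumptions are in force throughout. We write $\g$ for the Lie algebra generated by $f,g_1,\dots,g_m$.

\begin{definition}[Local safety]
The system can be \emph{rendered locally safe} if, for every neighborhood $\Cc$ of $0$ and every $\bar u>0$, there are $\delta>0$, a neighborhood $\Cc_0$ of $0$ and a controller with the following property. For all admissible noise and attacks, $x(0)\in\Cc_0$ implies $x(t)\in\Cc$ for all $t\ge0$.
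\end{definition}

\begin{definition}[Distinguishability]
Sensor $i$ \emph{distinguishes} two states if $c_i$, or one of its iterated Lie derivatives along $f,g_1,\dots,g_m$, takes different values at them.
\end{definition}

\begin{problem}[Sensor redundancy]\label{pb:one}
Given the plant and $s$, find the sensor configurations for which the system can be rendered locally safe.
\end{problem}

\begin{problem}[Prescribed safe set]\label{pb:two}
Given a safe set $\{H\le E\}$ that need not be small, find a controller that maintains it when most sensors are attacked.
\end{problem}

\section{Plausible states and safe control}

We first decompose the plant and describe how its plausible states can be located and moved. We then derive the necessary sensor counts and construct the controller. Besides textbook facts on Lie algebras \cite{jacobson} and reachable sets \cite{agsa}, we use four classical results.

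\emph{(F1) Leaves \cite{nagano}.} A Lie algebra of analytic vector fields has an analytic integral manifold, called a leaf, through every point. At each point of a leaf, the tangent space is the set of values of the algebra.

\emph{(F2) Prolongations (Cartan; see \cite{ss,kn}).} Let $\h\subseteq\mathfrak{gl}(W)$ be an irreducible complex Lie algebra. Suppose that a nonzero quadratic vector field $Y$ has $DY(\xi)\in\h$ for all $\xi$. Then $\h$ contains the identity, or equals $\mathfrak{sl}(W)$, or equals $\spl(W)$ for some symplectic form.

\emph{(F3) Universal inputs \cite{sussmann,ws}.} For an analytic control-affine system with an analytic sensor, there is a residual set of inputs in $C^\infty([0,1],\mathbb R^m)$, each of which produces different outputs from any two initial states that the sensor distinguishes.

\emph{(F4) Recurrence \cite{lobry,bonnard}.} Consider a control-affine system on a connected manifold of finite volume. Suppose that its drift is complete and preserves volume, and that its Lie algebra has full rank everywhere. Then, for every $\bar u>0$, any point can be steered to any other by a piecewise constant input with $|u|\le\bar u$.

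In (F4), the controlled fields need not be complete. Indeed, a reachable set lies in the closure of its interior by Krener's theorem, so Poincar\'e recurrence makes its closure invariant under $-f$. The closure is then invariant under $\pm f$ and $\pm g_k$, and is the whole manifold. Krener's theorem for the reversed system gives exact reachability.

\subsection{Characterization of the plant}

Let $V=T_0\Omega$. Let $\g_j\subseteq\Pc_j(V)$ consist of the terms of degree $j$ at $0$ of those fields in $\g$ that have no terms of lower degree. Then $[\g_i,\g_j]\subseteq\g_{i+j-1}$, and controllability of $(A,B)$ gives $\g_0=V$. The algebra $\g_1$ contains $A$, and $\omega(A\cdot,\cdot)$ is the Hessian of $H$. Positivity of this Hessian restricts $\g_1$ strongly.

\begin{lemma}\label{lem:linear}
Let $\h\subseteq\spl(V)$ be a real Lie algebra containing an element $A$ for which $\langle\xi,\eta\rangle:=\omega(A\xi,\eta)$ is positive definite.
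\begin{enumerate}[i.]
\item Every invariant subspace is symplectic, and $V$ is an $\omega$-orthogonal sum of irreducible subspaces. The trace forms of the representations $V$ and $V\oplus\h$ are nondegenerate.
\item If $\h$ has no nonzero invariant quartic form, then $\h=\bigoplus_b\spl(W_b)$ for an $\omega$-orthogonal decomposition $V=\bigoplus_bW_b$.
\item If $V$ is irreducible, and a nonzero quadratic field $Y$ has $DY(\xi)\in\h$ for all $\xi$, then $\h=\spl(V)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{i.} An invariant subspace containing $\xi\neq0$ contains $A\xi$, and $\omega(A\xi,\xi)>0$. So the subspace is symplectic, and its $\omega$-orthogonal is an invariant complement. Thus $V$ is completely reducible and $\h$ is reductive. A central element $Z$ commutes with $A$, so it is skew for $\langle\cdot,\cdot\rangle$, and $\tr Z^2<0$ unless $Z=0$. The kernel of either trace form is an ideal. It is solvable by Cartan's criterion, hence central, hence zero.

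\emph{ii.} Define a symmetric bilinear map $\mu:V\times V\to\h$ by
\[
\tr(\mu(\xi,\eta)X)=\omega(X\xi,\eta),\quad X\in\h .
\]
The quartic $Q(\xi)=\tr\mu(\xi,\xi)^2$ is invariant, so it vanishes. Complexify, and choose a Cartan subalgebra $\mathfrak t$ containing the semisimple element $A$. All weights of $V_{\mathbb C}$ are nonzero because $A$ is invertible. They are real on the real form of $\mathfrak t$ spanned by the coroots and by $\mathrm i$ times the center of $\h$. The trace form is therefore positive definite on that real form.

Let $\xi\ne0$ have weight $\lambda$, and choose $\eta$ of weight $-\lambda$ with $\omega(\xi,\eta)=1$. Then $\mu(\xi,\eta)\in\mathfrak t$ is dual to $\lambda$, so $\tr\mu(\xi,\eta)^2>0$. From
\[
0=Q(\xi+\eta)=2\tr\big(\mu(\xi,\xi)\mu(\eta,\eta)\big)+4\tr\mu(\xi,\eta)^2
\]
we get $\mu(\xi,\xi)\ne0$. Hence $2\lambda$ is a root. Root spaces have dimension one, and a complex quadratic form in two or more variables has a nontrivial zero. So each weight space has dimension one.

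List the weights as $\pm\lambda_1,\dots,\pm\lambda_d$, and let $h_j$ be the coroot of $2\lambda_j$. For $i\neq j$, the Cartan integers $2\lambda_i(h_j)$ and $2\lambda_j(h_i)$ are even and have product at most $3$. Both therefore vanish, and $\lambda_i(h_j)=\delta_{ij}$. Thus $\h_{\mathbb C}$ contains a Cartan subalgebra of $\spl(V_{\mathbb C})$ and all its long root spaces. If it contains one of the root spaces $\pm\lambda_i\pm\lambda_j$, brackets with the long roots give all four. This defines an equivalence relation on the indices, and $\h_{\mathbb C}=\bigoplus\spl(W_b)$ with one summand for each class. Conjugation permutes the $W_b$. It fixes each of them, since $\omega(A\xi,\bar\xi)>0$ for $\xi\ne0$. So the decomposition is real.

\emph{iii.} The commutant of $\h$ is a division algebra. It is closed under the $\omega$-adjoint, which agrees on it with the adjoint for $\langle\cdot,\cdot\rangle$. Its self-adjoint elements have real eigenvalues and hence are scalars. If it is larger than $\mathbb R$, it thus contains an invertible skew element $T$. Then $\omega(T\cdot,\cdot)$ is an invariant nondegenerate symmetric form. The expression $\omega(T\,DY(\xi)\eta,\zeta)$ is symmetric in $(\xi,\eta)$ and skew in $(\eta,\zeta)$, which forces $Y=0$. So the commutant is $\mathbb R$ and $V_{\mathbb C}$ is irreducible. Since $\h_{\mathbb C}\subseteq\spl(V_{\mathbb C})$, (F2) gives the claim.
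\end{proof}

Let $V_1,\dots,V_r$ be the nonzero $\g_1$-invariant subspaces $W$ with $\spl(W)\subseteq\g_1$. If two such subspaces are not $\omega$-orthogonal, each contains the other. So $V_1,\dots,V_r$ are pairwise $\omega$-orthogonal. Let $V_0$ be the $\omega$-orthogonal of their sum.

\begin{definition}[Factors]
A factor $a\ge1$ is \emph{flexible} if $\Pc_2(V_a)\subseteq\g_2$, and \emph{affine} otherwise. The factor $a=0$ is \emph{rigid}. It is omitted when $V_0=0$.
\end{definition}

\begin{lemma}\label{lem:graded}
The space $\g_2$ is the sum of $\Pc_2(V_a)$ over the flexible factors. For these factors, $\Pc_j(V_a)\subseteq\g_j$ for all $j$.
\end{lemma}

\begin{proof}
Write $V=\bigoplus W_b$ as in Lemma~\ref{lem:linear}.i, and let $Y\in\g_2$. Since $\g_0=V$, we have $DY(\xi)\in\g_1$ for all $\xi$. For $\xi\in W_b$ and $\eta\in W_c$, the vector $DY(\xi)\eta=DY(\eta)\xi$ lies in $W_b\cap W_c$. Hence $Y=\sum Y_b$ with $Y_b\in\Pc_2(W_b)$.

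If $Y_b\neq0$, then $\g_1$ restricts onto $\spl(W_b)$ by Lemma~\ref{lem:linear}.iii. The elements of $\g_1$ supported on $W_b$ form an ideal of this simple algebra. They include $DY(\xi)$ for $\xi\in W_b$, so they form all of it. Thus $W_b=V_a$ for some $a\ge1$, and $[\spl(V_a),Y]$ generates $\Pc_2(V_a)$. The last claim follows from \eqref{eq:P}.
\end{proof}

The next result turns this splitting of the tangent space into a splitting of the nonlinear system. All factors share the same input.

\begin{thm}\label{thm:structure}
Near $0$ there are analytic Darboux coordinates $x=(x^0,\dots,x^r)$, $x^a\in V_a$, in which $H=\sum_aH^a(x^a)$ and every $X\in\g$ has the form $(X^0(x^0),\dots,X^r(x^r))$. Moreover:
\begin{enumerate}[i.]
\item Let $a$ be flexible and $k\ge1$, or let $a$ be affine and $k=1$. Every Hamiltonian $k$-jet at the origin of factor $a$ is the $k$-jet of $X^a$ for some $X\in\g$. The other components of $X$ can be taken to have zero $k$-jet, and to vanish identically if they are not flexible.
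\item On a factor that is not flexible, the fields $X^a$ form a finite-dimensional algebra and preserve an analytic affine connection. On the rigid factor, they also preserve a field of nonzero quartic forms $Q_x$.
\end{enumerate}
\end{thm}

\begin{proof}
We use the following extension principle. Suppose that a Lie algebra of analytic fields has full rank at $0$, and that those of its fields which vanish at $0$ fix a given tensor or connection at $0$. Lift the algebra to the bundle of such objects. By (F1), the leaf through the given object is locally the graph of an invariant analytic section. Also, an invariant tensor field that vanishes at $0$ vanishes near $0$.

\emph{Step 1: product coordinates.} Extend the projections $V\to V_a$ to invariant tensor fields $P_a$. They remain complementary, $\omega$-orthogonal projections. The obstruction to integrability of $\ker P_a$ is the invariant tensor
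\[
T_a(X,Y)=P_a[(I-P_a)X,(I-P_a)Y].
\]
For $a\ge1$, the algebra $\spl(V_a)$ acts trivially on $\ker P_a(0)$ and fixes no nonzero vector of $V_a$. So $T_a(0)=0$. For $a=0$, invariance under all $\spl(V_b)$ gives $T_0(0)=\sum_{b\ge1}\omega|_{V_b}\,\xi_b$ with $\xi_b\in V_0$. Invariance under $A$ gives $A\xi_b=0$, so $T_0(0)=0$.

Hence every $\ker P_a$ is integrable. Let $x^a$ be a complete set of first integrals of $\ker P_a$. Together they form a chart. The fields of $\g$ preserve each foliation, so they split as stated. The form $\omega$ is closed and has no mixed terms, so it is a sum of symplectic forms on the factors. Then $dH=\omega(f,\cdot)$ splits too. Finally, apply Darboux's theorem on each factor.

\emph{Step 2: separating the factors.} Let $a,k$ be as in i, and let $l\ge k$. We claim that any Hamiltonian $k$-jet on factor $a$ is attained by a field of $\g$ whose other components have zero $l$-jet.

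Take $Z\in\g$ with leading term a semisimple $S\in\spl(V_a)$. Take $X\in\g$ with leading term $Y\in\Pc_j(V_a)$, where $j\le k$. For $b\neq a$, we have $Z^b=O(|x^b|^2)$, so each bracket with $Z$ raises the order of the $b$-component. Hence the other components of $(\ad Z)^{l+1}X$ have zero $l$-jet. Its $a$-component starts with $(\ad S)^{l+1}Y$. As $\ad S$ is semisimple, these terms fill $[S,\Pc_j(V_a)]$. Semisimple elements span $\spl(V_a)$, so the terms span $\Pc_j(V_a)$. Correcting the degrees $j=0,\dots,k$ in turn proves the claim.

\emph{Step 3: finite dimension.} We show:

$(*)$ If all nonflexible components of $X\in\g$ have zero $1$-jet, then they all vanish.

Otherwise, let $j\ge2$ be the lowest degree that occurs in them. Use Step 2 to remove the $j$-jets of the flexible components. We obtain a nonzero element of $\g_j$ supported on the nonflexible factors. Brackets with $j-2$ suitable elements of $\g_0$ give such an element of $\g_2$, contrary to Lemma~\ref{lem:graded}.

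By $(*)$, the nonflexible components range over a finite-dimensional space of analytic fields. For large $l$, any such component with zero $l$-jet therefore vanishes. Step 2 with this $l$ proves i.

\emph{Step 4: the invariant structures.} Fix a nonflexible factor $a$. Let $\lie=\{X^a:X\in\g\}$, and let $\lie'$ consist of the fields in $\lie$ that vanish at $0$. Taking linear parts identifies $\lie'$ with $\h=\g_1|_{V_a}$, for the following reasons. If $a=0$, part i removes the $1$-jets of the other components of $X$ without changing $X^0$. The linear part then lies in $\g_1$, and $(*)$ gives injectivity. If $a$ is affine, only injectivity needs proof. Suppose that $X^a$ has a nonzero leading term $Y$ of degree at least two. Its bracket with a field from part i with leading term $S$, where $[S,Y]\neq0$, contradicts $(*)$.

The Killing form of $\lie$ restricts on $\lie'$ to the trace form of $V_a\oplus\h$. This is nondegenerate by Lemma~\ref{lem:linear}.i. So the orthogonal $\mathfrak m$ of $\lie'$ is an $\lie'$-invariant complement. As in \cite{nomizu}, use the chart $\mathfrak m\ni X\mapsto e^X(0)$. The flows of $\lie'$ are linear in this chart, so they fix the connection with zero Christoffel symbols at $0$. The extension principle gives the invariant connection.

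Finally, $V_0$ contains no nonzero invariant subspace $W$ with $\spl(W)\subseteq\g_1$. By Lemma~\ref{lem:linear}.ii it carries a nonzero invariant quartic form, which extends in the same way.
\end{proof}

\subsection{Characterization of plausible states}

We say that a set of vector fields \emph{interpolates} on a finite set if its members take arbitrary prescribed values there. It \emph{realizes} the $k$-jets at a point if every Hamiltonian $k$-jet there belongs to one of its members.

\begin{lemma}\label{lem:interp}
Let $\lie$ be a Lie algebra of analytic Hamiltonian fields on a disjoint union of connected symplectic manifolds.
\begin{enumerate}[i.]
\item Suppose that $\lie$ realizes the $1$-jets at finitely many points $o_a$ simultaneously. Then it interpolates on every set made of at most two points sufficiently near each $o_a$.
\item Suppose that $\lie$ has full rank everywhere and realizes all jets at one point of each component. Suppose also that, whenever $z\neq z'$, some $Y\in\lie$ has $Y(z')=0$ and $Y(z)\ne0$. Then $\lie$ interpolates on every finite set.
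\end{enumerate}
\end{lemma}

\begin{proof}
\emph{i.} Restrict to a finite-dimensional subspace that realizes the $1$-jets. For $z_a\ne z_a'$, consider
\[
X\mapsto\Big(X(z_a),\ \frac{X(z'_a)-X(z_a)}{|z'_a-z_a|}\Big)_a .
\]
As $z_a,z_a'\to o_a$, every limit of these maps has the form $X\mapsto(X(o_a),DX(o_a)\xi_a)_a$ with unit vectors $\xi_a$. Such a map is onto, and surjectivity is an open condition.

\emph{ii.} Let $X,Y\in\lie$. The $k$-jet at $z$ of the pullback of $X$ by $e^{tY}$ is analytic in $t$. Its derivatives at $t=0$ are the $k$-jets of the fields $(\ad Y)^lX\in\lie$. Hence the flows of $\lie$ preserve the spaces of jets of $\lie$, and $\lie$ realizes all jets at every point.

Fix $z\ne z'$. Let $\mathfrak n_K$ consist of the fields in $\lie$ with zero $K$-jet at $z'$. Let $I_j$ be the space of terms of degree $j$ at $z$ that occur, with no lower terms, in $\mathfrak n_K$ for every $K$. Since $[\lie,\mathfrak n_{K+1}]\subseteq\mathfrak n_K$, we have $[\Pc_i,I_j]\subseteq I_{i+j-1}$.

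Suppose that $I_0=0$. Then all fields of some $\mathfrak n_K$ vanish at $z$. Take $Y$ as in the hypothesis. Since $\ad Y$ preserves $\mathfrak n_K$, the map $X\mapsto((\ad Y)^lX(z))_{l\ge0}$ vanishes on $\mathfrak n_K$, which has finite codimension. But this map has infinite rank. Indeed, if $X$ has leading term $P$ of degree $l$ at $z$, then the entries before the $l$th vanish, and the $l$th is $l!\,P(Y(z))$. So $I_0\neq0$. Irreducibility and \eqref{eq:P} give $I_j=\Pc_j$ for all $j$. Thus every $\mathfrak n_K$ realizes all jets at $z$.

Now let $z_1,\dots,z_N$ be distinct, with $N\ge2$. In Darboux coordinates at $z_1$, take any constant field $\xi$ and a linear Hamiltonian field $S$ with $[S,\xi]=\xi$. For $j\ge2$, choose $X_j\in\lie$ with zero $N$-jet at $z_j$, whose $N$-jet at $z_1$ is $S$ if $j<N$ and $\xi$ if $j=N$. The field $(\ad X_2)\cdots(\ad X_{N-1})X_N$ equals $\xi$ at $z_1$ and vanishes at $z_2,\dots,z_N$.
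\end{proof}

For small $\bar E>0$, define in the chart of Theorem~\ref{thm:structure}
\[
L(x)=\max_aH^a(x^a),\qquad \Wc^a=\{H^a<\bar E\},
\]
and let $\Wc=\prod_a\Wc^a$. The drift conserves $L$, and the sublevel sets of each $H^a$ are connected. For Problem~\ref{pb:two} we need a large well, which the next assumption provides. It is used only where stated.

\begin{assumption}\label{ass:global}
The system is a single flexible factor. It is mechanical: $\Omega$ is open in a cotangent bundle, $H=\frac12v^\top M(q)^{-1}v+U(q)$ with $M>0$, and $g_k=(0,b_k(q))$. The map $H:\Omega\to[0,\bar E)$ is proper, where $\bar E\le\infty$, and $0$ is its only local minimum. The algebra $\g$ has full rank on $\Omega$.
\end{assumption}

Under Assumption~\ref{ass:global}, we set $\Wc=\Wc^1=\Omega$ and $L=H^1=H$.

\begin{proposition}\label{prop:steer}
Let $\bar E$ be small enough, or let Assumption~\ref{ass:global} hold. Choose one point in the rigid well, at most two distinct points in each affine well, and any finite number of distinct points in each flexible well.
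\begin{enumerate}[i.]
\item The components of the fields in $\g$ interpolate on these points. Any values at the nonrigid points can be attained with $X^0\equiv0$.
\item Let all the points have energy below $E<\bar E$, and let $\bar u>0$. One common input steers them to any other configuration with the same counts and energies below $E$, while all energies stay below $E$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{i, small wells.} The algebra $\g$ has full rank near $0$, so we can first match the value at the rigid point. By Theorem~\ref{thm:structure}.i and Lemma~\ref{lem:interp}.i, the fields with $X^0\equiv0$ can then correct the values at the affine points. The fields whose nonflexible components all vanish form an ideal. By the same two results, this ideal satisfies the hypotheses of Lemma~\ref{lem:interp}.ii on the disjoint union of the flexible wells. It corrects the remaining values. The choice of $\bar E$ does not depend on the number of points.

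\emph{i, under Assumption~\ref{ass:global}.} As in the proof of Lemma~\ref{lem:interp}.ii, $\g$ realizes all jets at every point. Call a pair $z\ne z'$ \emph{linked} if $X\mapsto(X(z),X(z'))$ has rank only $2d$ on $\g$. By Lemma~\ref{lem:interp}.ii, it suffices to show that there are no linked pairs.

Linked pairs cannot accumulate on the diagonal, by Lemma~\ref{lem:interp}.i. They therefore form a closed subset of $\Omega\times\Omega$. If this set is nonempty, choose $(z,z')$ in it to minimize $\max(H(z),H(z'))$. The leaf through this pair consists locally of linked pairs. It is the graph of a local diffeomorphism $\phi$ with $\phi(z)=z'$ that carries each field of $\g$ to itself.

The form $\phi^*\omega$ is invariant under $\g$. Since $\g$ realizes all $1$-jets, $\phi^*\omega=c\,\omega$ for a constant $c\ne0$. It follows that $H\circ\phi-cH$ is constant, and that $\sigma\circ\phi=c\,\sigma$ for
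\[
\sigma:=\sum_k\omega([g_k,f],g_k)=\sum_kb_k^\top M^{-1}b_k .
\]
The analytic function $\sigma$ is nonnegative and not identically zero, so $c>0$. The two energies thus rise and fall together along the leaf. By minimality, $z$ and $z'$ are both local minima of $H$. Then $z=z'=0$, a contradiction.

\emph{ii.} The configurations in question form a manifold of finite volume. It is connected, because each $\{H^a<E\}$ is connected and has dimension at least two. The drift is complete on it and preserves volume. Part i is the rank condition, so (F4) applies.
\end{proof}

We now bring in the sensors. Sensor $i$ \emph{sees} factor $a$ if $c_i$ depends on $x^a$. Let $p_a$ be the number of sensors that see factor $a$. A set of sensors \emph{determines} factor $a$ if any two states of $\Wc$ with different $a$-components are distinguished by one of them. In the local setting, this is required only for small $\bar E$. The rigid factor is \emph{$2s$-sparse observable} if $p>2s$ and every set of $p-2s$ sensors determines it.

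\begin{definition}[Plausible states]
Fix $E_0<\bar E$ and input-output data on $[0,1]$. A state is \emph{plausible} if it equals $x(1)$ for a solution of \eqref{eq:system} that has $L(x(0))\le E_0$, satisfies Assumption~\ref{ass:attack}, and produces these data.
\end{definition}

The following is a noisy, nonlinear form of the finiteness result in \cite{tan1}. The counting step is the voting argument of \cite{tan2}.

\begin{proposition}\label{prop:plausible}
Take the wells of Proposition~\ref{prop:steer}. Suppose that $p_a>s$ for all $a\ge1$, and that the rigid factor, if present, is $2s$-sparse observable. Put
\[
N_0=1,\qquad N_a=\lfloor p_a/(p_a-s)\rfloor\quad(a\ge1).
\]
Let $E_0<E'<\bar E$ and $\bar u>0$. There is an input on $[0,1]$ with the following property. For every $\gamma>0$ and all sufficiently small $\delta$, solutions with $L(x(0))\le E_0$ stay in $\{L<E'\}$, and for any data the $a$-components of the plausible states lie within $\gamma$ of at most $N_a$ of them.
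\end{proposition}

\begin{proof}
First, a sensor that sees a nonrigid factor $a$ determines it. Suppose that sensor $i$ does not distinguish $z$ from $z'$, although $z^a\neq z'^a$. By analyticity, $c_i(z)-c_i(z')$ vanishes on the leaf through this pair. At every nearby pair of the leaf, Proposition~\ref{prop:steer}.i gives fields that move $z^a$ in any direction and move no other component of either state. So $\partial c_i/\partial x^a=0$ at the first state of each such pair. These states fill an open set, and hence sensor $i$ does not see factor $a$.

By (F3), choose an input that is universal for every sensor. Choose it so small that $|u|\le\bar u$ and that noiseless solutions from $\{L\le E_0\}$ stay in $\{L<E'\}$. The latter then also holds for small $\delta$.

Attach to each plausible state a solution that explains the data, and a set $\Gamma$ of $p-s$ sensors that are intact in this explanation. Suppose that the sets $\Gamma,\Gamma'$ of two plausible states have an intersection that determines factor $a$. For small $\delta$, their $a$-components are then within $\gamma$. Otherwise, letting $\delta\to0$ along a subsequence gives two noiseless solutions with different $a$-components and equal outputs on $\Gamma\cap\Gamma'$, contrary to universality.

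For $a=0$ this finishes the proof, because $|\Gamma\cap\Gamma'|\ge p-2s$. For $a\ge1$, take a maximal family of plausible states whose $a$-components are more than $\gamma$ apart. Each of their sets $\Gamma$ contains at least $p_a-s$ of the sensors that see factor $a$, and no such sensor belongs to two of these sets. So the family has at most $N_a$ members.
\end{proof}

\subsection{Offline phase sensor requirements}

The invariant structures of Theorem~\ref{thm:structure} give quantities that no input can change. The attacker can increase them with an arbitrarily small disturbance.

\begin{thm}\label{thm:necessary}
If the system can be rendered locally safe, then every factor $a$ satisfies
\begin{equation}\label{eq:counts}
p_a\ge
\begin{cases}
2s+1 &\text{if $a$ is rigid},\\
\lfloor 3s/2\rfloor+1 &\text{if $a$ is affine},\\
s+1 &\text{if $a$ is flexible}.
\end{cases}
\end{equation}
If \eqref{eq:counts} fails, then no sufficiently small neighborhood $\Cc$ of $0$ can be maintained, for any $\delta>0$, any $\bar u$ and any neighborhood $\Cc_0$.
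\end{thm}

\begin{proof}
Let \eqref{eq:counts} fail for factor $a$, and suppose that a controller maintains a small $\Cc$. All trajectories below agree outside factor $a$. We take $\nu_i=0$, and choose $\epsilon>0$ so small that the disturbances are admissible on $\Cc$.

\emph{Flexible factor.} The attacker sets the $p_a\le s$ sensors that see the factor to zero, and applies $w=\epsilon x^a$ on that factor. The input then does not depend on $x^a(0)$. The flow on factor $a$ multiplies volume by $e^{\epsilon t\dim V_a}$, so a ball of initial values cannot stay bounded.

\emph{Rigid or affine factor.} Let $N=2$ in the rigid case and $N=3$ in the affine case. Failure of \eqref{eq:counts} means that $N(p_a-s)\le p_a$. We can thus split the sensors that see the factor into $N$ groups, each of size at least $p_a-s$. Consider $N$ trajectories driven by the controller's input, and let group $j$ report the outputs of trajectory $j$. The other sensors report their common outputs. Each trajectory is a true closed-loop trajectory under an attack on at most $s$ sensors. So all $N$ must stay in $\Cc$.

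Let $z_1,\dots,z_N$ be their $a$-components. Using the invariant connection, put $\xi_j=\exp_{z_1}^{-1}(z_j)$, and define
\[
I=Q_{z_1}(\xi_2)\ \ (N=2),\qquad I=\omega(\xi_2,\xi_3)\ \ (N=3).
\]
The function $I$ is bounded while the states lie in $\Cc$. By Theorem~\ref{thm:structure}.ii, neither the drift nor the input changes it. Choose initial states in $\Cc_0$ with $I\ne0$. Apply, to the second trajectory only, the disturbance
\[
w=\epsilon\,\frac{d}{d\tau}\Big|_{\tau=0}\exp_{z_1}(e^\tau\xi_2).
\]
Then $\dot I=4\epsilon I$ if $N=2$, and $\dot I=\epsilon I$ if $N=3$. So $I$ is unbounded, a contradiction.
\end{proof}

\subsection{Online phase safe control design}

The controller works in rounds. In each round it probes the plant for one time unit, forms a short list of candidates on each factor, and steers all candidates toward the equilibrium.

\begin{lemma}\label{lem:round}
Assume the premises of Proposition~\ref{prop:plausible}, and let $p_a>3s/2$ for every affine factor. Let $0<E_0<E_1<\bar E$, $0<\varepsilon\le E_1$ and $\bar u>0$. There are $\delta>0$, an integer $T$ and a controller such that $L(x(0))\le E_0$ implies
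\[
L(x(t))<E_1\ \text{ on }[0,T],\qquad L(x(T))<\varepsilon .
\]
\end{lemma}

\begin{proof}
Fix $E'\in(E_0,E_1)$. A \emph{list} consists of $N_a$ points of $\{H^a\le E'\}$ for each $a$, with repetitions allowed. The lists form a compact set. Since $N_a\le2$ on affine factors, Proposition~\ref{prop:steer}.ii applies to the distinct points of any list. It gives an input that takes them all below energy $\varepsilon/2$ while keeping them below $E_1$.

By continuous dependence, there is a radius $\gamma_\ell>0$, depending on the list $\ell$, such that this input does the same for every state whose components start within $2\gamma_\ell$ of listed points, under all sufficiently small disturbances. Finitely many of the $\gamma_\ell$-neighborhoods cover the set of lists. Their inputs form the library. Let $\gamma$ be the least of their radii. Extend the inputs by zero to a common integer duration. The drift conserves $L$, so for small $\delta$ we have $L<\varepsilon$ during the extension.

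On $[0,1]$, apply the input of Proposition~\ref{prop:plausible}, with $\delta$ also small enough for the radius $\gamma$. The data give a list such that each component of the true state is within $\gamma$ of a listed point. Then apply a library input whose neighborhood contains this list.
\end{proof}

\begin{thm}\label{thm:sufficient}
Suppose that \eqref{eq:counts} holds and that the rigid factor, if present, is $2s$-sparse observable. Then the system can be rendered locally safe.

In particular, suppose that there is no rigid factor, or that each sensor that sees it determines it. Then the system can be rendered locally safe if and only if \eqref{eq:counts} holds.
\end{thm}

\begin{proof}
Choose $E_1$ with $\{L<E_1\}\subseteq\Cc$. Put $E_0=\varepsilon=E_1/2$ and $\Cc_0=\{L\le E_0\}$, and repeat the round of Lemma~\ref{lem:round}. For the second statement, $p_0\ge2s+1$ means that any $p-2s$ sensors include one that sees, and hence determines, the rigid factor. Necessity is Theorem~\ref{thm:necessary}.
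\end{proof}

This solves Problem~\ref{pb:one}, except when some sensors see a rigid factor without determining it. In that case our necessary and sufficient conditions can differ. We turn to Problem~\ref{pb:two}.

\begin{thm}\label{thm:global}
Let Assumption~\ref{ass:global} hold, and let at least $s+1$ of the maps $c_i$ be nonconstant. Let $0<\varepsilon\le E_0<E_1<\bar E$, $\Cc=\{H\le E_1\}$ and $\bar u>0$. There are $\delta>0$, a time $T$ and a controller such that $H(x(0))\le E_0$ implies
\[
x(t)\in\Cc\ \ \forall t\ge0,\qquad H(x(t))\le\varepsilon\ \ \forall t\ge T .
\]
If $\delta=0$, a controller exists that keeps these trajectories in $\Cc$ and makes them converge to $0$. The same holds with $0$ replaced by any equilibrium $x^*$ such that $H(x^*)<E_1$ and $Df(x^*)$ has an eigenvalue with positive real part.
\end{thm}

\begin{proof}
Use Lemma~\ref{lem:round} once, with initial, safe and target levels $(E_0,E_1,\varepsilon/2)$. Then repeat it with levels $(\varepsilon/2,\varepsilon,\varepsilon/2)$. For $\delta=0$, follow the first round instead by rounds with levels $2^{-k}(\varepsilon/2,\varepsilon,\varepsilon/4)$, $k=0,1,\dots$

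The spectrum of $Df(x^*)$ is symmetric about the origin, so $x^*$ has a stable manifold of positive dimension. When $\delta=0$, Proposition~\ref{prop:plausible} holds for every $\gamma$ and leaves at most $p$ plausible states. Steer them exactly to distinct points of the stable manifold by Proposition~\ref{prop:steer}.ii, and then set $u=0$.
\end{proof}

\begin{remark}
Any model error of size at most $\delta$ on $\Cc$ is an admissible disturbance. So the first part of Theorem~\ref{thm:global} also covers all nearby plants, Hamiltonian or not. These include plants with a small negative friction. Their equilibrium is exponentially unstable, and their linearization cannot be kept bounded when $p\le2s$, even without noise. Also, the rounds share no data, so the attacked set may change from one round to the next.
\end{remark}

\section{Oscillator and power network examples}

\noindent\textit{Offline test:} For Newtonian systems, flexibility can often be read from the potential. Consider
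\begin{equation}\label{eq:newton}
\dot q=v,\qquad \dot v=-\nabla U(q)+B_0u,\qquad q\in\mathbb R^d .
\end{equation}

\begin{proposition}\label{prop:newton}
Suppose that $\g$ contains all constant fields, as it does when $B_0$ has rank $d$. Suppose that $U$ is not quadratic, and that the Hessians $K(q)=\nabla^2U(q)$ have no common invariant subspace other than $0$ and $\mathbb R^d$. Then \eqref{eq:newton} is a single flexible factor.
\end{proposition}

\begin{proof}
Let $P$ be the invariant projection onto a factor, with $d\times d$ blocks $P_{ij}$. It is invariant under translations, so it is constant. It is invariant under $f$, so it commutes with every $Df(x)$. This gives
\[
P_{22}=P_{11},\ \ P_{11}K=KP_{11},\ \ -P_{21}=P_{12}K=KP_{12}.
\]
Since $P$ is $\omega$-orthogonal, $P_{22}=P_{11}^\top$. Thus $P_{11}$ is symmetric, and hence scalar. The block $P_{12}$ is zero or invertible, and the second case would make $K$ constant. So $P$ is scalar, and there is only one factor.

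Suppose that this factor is not flexible. Then $\g$ is finite dimensional by Theorem~\ref{thm:structure}.ii. So is the space $\mathcal F$ of functions $\varphi(q)$ with $X_\varphi:=(0,\nabla\varphi)\in\g$. This space contains the affine functions and all $\partial_iU$, and it is closed under differentiation. It is also closed under $(\varphi,\psi)\mapsto\nabla\varphi\cdot\nabla\psi$, because $[X_\psi,[X_\varphi,f]]=-X_{\nabla\varphi\cdot\nabla\psi}$.

Closure under differentiation shows that $\mathcal F$ consists of exponential polynomials, and that $e^{\zeta\cdot q}\in\mathcal F_{\mathbb C}$ for each exponent $\zeta$ that occurs. The set of exponents is closed under conjugation, and contains $\zeta+\zeta'$ whenever it contains $\zeta,\zeta'$ with $\zeta\cdot\zeta'\ne0$. A nonzero exponent would therefore give a nonzero real or purely imaginary one, which could be doubled indefinitely. So $\mathcal F$ consists of polynomials. Their degree is at most two, since $|\nabla\varphi|^2$ has degree $2k-2$ when $\varphi$ has degree $k$. Hence $U$ is a quadratic plus a cubic form $U_3$.

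The Hessians of the members of $\mathcal F$ form a space of symmetric matrices that is closed under squaring, and hence under all positive powers. It contains the sum of the squares of a basis, and so the orthogonal projection $\Pi$ onto the range of that sum. All these Hessians vanish on $\ker\Pi$, so $U_3(q)=U_3(\Pi q)$. For $\varphi=|\Pi q|^2/2$, the field $Z=[X_\varphi,f]=(\Pi q,-\Pi v)$ lies in $\g$. The eigenvalues of $\ad Z$ on linear fields lie in $[-2,2]$, while $[Z,X_{U_3}]=3X_{U_3}$. A polynomial in $\ad Z$ thus extracts $X_{U_3}$ from $f$. Then $U_3\in\mathcal F$, so $U_3=0$ and $U$ is quadratic, a contradiction.
\end{proof}

\begin{corollary}\label{cor:generic}
Fix $d,m\ge1$. There is a nonzero polynomial in finitely many Taylor coefficients of $f,g_1,\dots,g_m$ at $0$, in Darboux coordinates, such that the system is a single flexible factor wherever the polynomial does not vanish. The polynomial remains nonzero on the class \eqref{eq:newton}. A single flexible factor can be rendered locally safe if and only if at least $s+1$ sensors are nonconstant.
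\end{corollary}

\begin{proof}
Take $U=\frac12q^\top K_0q+q_d^4$, where $K_0>0$ is tridiagonal with nonzero off-diagonal entries. Apply one force to $q_1$, and let any other input fields be zero. Successive brackets with $f$ give all constant fields. The last coordinate vector is cyclic for $K_0$, so Proposition~\ref{prop:newton} applies. For this system, finitely many brackets therefore have $2$-jets that form a basis of the Hamiltonian $2$-jets. Their determinant is the required polynomial. The last claim is Theorem~\ref{thm:sufficient}.
\end{proof}

All three kinds of factor occur with one degree of freedom. With position sensors, the least numbers of sensors for local safety are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Plant & Factor & Sensors\\
\hline
$\ddot q=-q+u$ & rigid & $2s+1$\\
$\ddot q=-q+(1+q)u$ & affine & $\lfloor3s/2\rfloor+1$\\
$\ddot q=-\sin q+u$ & flexible & $s+1$\\
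\hline
\end{tabular}
\end{center}
In the first row, $\g_1=\mathbb RA$. In the second, all fields are affine, so $\g_2=0$. There $\ad f$ has eigenvalues $\pm\mathrm i$ on constant fields and $0,\pm2\mathrm i$ on linear ones. So $(0,q)\in\g$, and this field generates $\spl(\mathbb R^2)$ together with $f$. The third row follows from Proposition~\ref{prop:newton}. The pendulum satisfies Assumption~\ref{ass:global} on the whole cylinder. By Theorem~\ref{thm:global}, in the absence of noise it can be swung up with all sensors but one under attack.

As a larger example, consider the lossless power network
\[
M_i\ddot\theta_i=P_i-\textstyle\sum_{j=0}^dk_{ij}\sin(\theta_i-\theta_j)+u_i,\qquad\theta_0=0.
\]
Let the lines, with weights $k_{ij}=k_{ji}>0$, connect the $d$ machines, and let at least one line reach the infinite bus $0$. Take an operating point with all line angles below $\pi/2$ in magnitude. In mass-scaled coordinates, the Hessians span the matrices $b_\ell b_\ell^\top$, where $b_\ell$ is the scaled incidence vector of line $\ell$. Each $b_\ell$ thus lies in a given invariant subspace or is orthogonal to it. Lines that meet at a machine have nonorthogonal vectors, and these vectors span $\mathbb R^d$. So Proposition~\ref{prop:newton} applies. Theorem~\ref{thm:global} then holds in any bounded component of an energy sublevel set that contains the operating point and no other local minimum. Under small enough noise, one intact angle measurement anywhere in the network keeps it in this region.

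\vspace{2mm}
\noindent\textit{Online noise margin:} The general theorems do not quantify $\delta$. We now find its exact order for the analytic oscillator
\begin{equation}\label{eq:osc}
\ddot q=-q+F(q)+u,\quad F(q)=-\alpha q^2-\beta q^3+O(q^4),
\end{equation}
with $x=(q,\dot q)$, sensors $c_i(x)=q$ and $\bar u=1$. Let $\delta^*(\rho)$ be the supremum of the noise levels at which some controller keeps $|x(t)|\le\rho$ for all $t$ whenever $|x(0)|\le\rho/2$.

\begin{thm}\label{thm:noise}
Let $9\beta\ne10\alpha^2$, and fix $p$ and $s$. If $\alpha\neq0$, then as $\rho\to0$,
\[
\delta^*(\rho)=
\begin{cases}
\Theta(\rho) & \text{if } p>2s,\\
\Theta(\rho^2) & \text{if } 3s/2<p\le2s,\\
\Theta(\rho^3) & \text{if } s<p\le3s/2 .
\end{cases}
\]
If $\alpha=0$, the same holds with $\Theta(\rho^3)$ in the middle case. If $p\le s$, no positive noise level is tolerated.
\end{thm}

\begin{proof}
\emph{Upper bounds.} If $p\le s$ or $\delta\ge\rho$, all readings can be made zero, and the volume argument of Theorem~\ref{thm:necessary} applies.

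If $p\le2s$, split the sensors between two trajectories as in that proof. On both, let the disturbance cancel $F$ and add $\rho^2x$. The trajectories then separate exponentially. The disturbance is $O(\rho^2)$, and it is $O(\rho^3)$ if $\alpha=0$.

If $p\le3s/2$, split the sensors among three trajectories $x_1,x_2,x_3$, with no disturbance on $x_1$. Let $f_2$ be the quadratic part of $f$. On quadratic fields, $\ad A$ has eigenvalues $\pm\mathrm i,\pm3\mathrm i$. So there is a quadratic $\psi$ with $D\psi(\xi)A\xi-A\psi(\xi)=-f_2(\xi)$. For $j=2,3$, put $\xi_j=x_j-x_1$ and $\eta_j=\xi_j+\psi(\xi_j)$. Inside the safe ball,
\[
\dot\eta_j=Df(x_1)\eta_j+O(\rho^3)+(I+D\psi(\xi_j))w_j .
\]
Disturbances $w_j=O(\rho^3)$ can therefore enforce $\dot\eta_j=(Df(x_1)+\rho^2I)\eta_j$. Since $\tr Df=0$, a nonzero initial value of $\det(\eta_2,\eta_3)$ grows like $e^{2\rho^2t}$. So one trajectory leaves the ball.

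\emph{Lower bounds.} Let $N=\lfloor p/(p-s)\rfloor$. We show that $\delta=c\rho^k$ is tolerated for a small constant $c$, with $k=1$ if $N=1$, with $k=2$ if $N=2$ and $\alpha\ne0$, and with $k=3$ for any $N$.

Begin each round with one time unit of zero input. Every solution is then within $O(\rho^2+\delta)$ of a harmonic oscillation. By the count in Proposition~\ref{prop:plausible}, the plausible states lie in $N$ discs of radius $O((\rho+c)\rho)$. Reset the clock and put $z=q+\mathrm i\dot q$, so that
\[
\dot z=-\mathrm iz+\mathrm i(F(q)+u)+w .
\]
In each case we pass to an amplitude $\zeta$ and the slow time $\tau=\rho^{k-1}t$.

For $k=1$, take $u=\rho b(t)$ and $z=\rho\zeta$. The limit system is the harmonic oscillator, to which (F4) applies on a disc.

For $k=2$, take complex inputs $b_1,b_2$ of modulus at most $1/20$, and set
\[
\begin{aligned}
\varphi&=\rho\operatorname{Re}(b_2(\tau)e^{-2\mathrm it}),\qquad z=\varphi+\mathrm i\dot\varphi+\rho e^{-\mathrm it}\zeta,\\
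u&=\ddot\varphi+\varphi+\rho^2\operatorname{Re}(b_1(\tau)e^{-\mathrm it}).
\end{aligned}
\]
Substituting and averaging over $t$ gives
\[
d\zeta/d\tau=\tfrac{\mathrm i}{2}(b_1-\alpha b_2\bar\zeta).
\]
This system has no drift, and its fields generate all affine Hamiltonian fields. By Chow's theorem, it can steer any two distinct points within a disc. Note that $|\varphi+\mathrm i\dot\varphi|\le\rho/10+O(\rho^2)$.

For $k=3$, use the Birkhoff coordinate $\tilde z=z+O(|z|^2)$. In it, the free motion is $\dot{\tilde z}=-\mathrm i(1+\kappa|\tilde z|^2)\tilde z+O(|\tilde z|^4)$, with $\kappa=(9\beta-10\alpha^2)/24\neq0$ \cite[\S28]{ll}. Take $u=\rho^3\operatorname{Re}(b(\tau)e^{-\mathrm it})$ and $\tilde z=\rho e^{-\mathrm it}\zeta$. Averaging gives
\[
d\zeta/d\tau=-\mathrm i\kappa|\zeta|^2\zeta+\tfrac{\mathrm i}{2}b .
\]
The Lie algebra contains the constant fields, and hence the fields of all derivatives of the Hamiltonian $|\zeta|^4$. The second derivatives span all quadratic forms, and the first are nonzero cubics. By irreducibility and \eqref{eq:P}, the algebra contains all polynomial Hamiltonian fields, so it interpolates on every finite set. The drift preserves area and centered discs. So (F4) applies to $N$ distinct points in such a disc.

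In every case, the limit system can take any $N$ points of $\{|\zeta|\le2/3\}$ into $\{|\zeta|<1/4\}$ within $\{|\zeta|<3/4\}$. As in Lemma~\ref{lem:round}, a finite library of inputs suffices, and it does not depend on $\rho$. By approximation in $L^1$, we may take these inputs smooth and zero near the endpoints. In slow time, the neglected terms and the disturbance are $O(\rho+c)$, and so is the initial error in $\zeta$. First-order periodic averaging \cite{svm} and Gronwall's inequality then keep the true amplitude within $O(\rho+c)$ of a steered one. For small $c$ and $\rho$, the state thus stays in $\{|x|\le\rho\}$, and lies in $\{|x|\le\rho/2\}$ at the first integer time after the input ends. The round can be repeated.
\end{proof}

\section{Conclusions}

For analytic Hamiltonian systems near a nondegenerate energy minimum with controllable linearization, the redundancy needed for safety is set by a decomposition of the plant. Rigid, affine and flexible factors must be seen by $2s+1$, $\lfloor3s/2\rfloor+1$ and $s+1$ sensors. These counts suffice under small noise whenever each sensor that sees the rigid factor determines it. Generic plants are flexible, so they can be kept safe with one intact sensor whose identity is unknown. For generic oscillators with one degree of freedom and position sensors, each step down in redundancy costs one power of the safe radius in noise tolerance. Open problems include the exact condition for sensors that see only part of a rigid factor, efficient computation of the steering inputs, and plants far from the Hamiltonian class.

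\end{document}
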